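\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{h^\dagger}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\title{Exact Minimax Risk and Deviations for Online Nonlinear Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of nonlinear operators with bounded operator-valued kernels, assuming only a source condition of order $r$ and square-integrable noise. In this setting, Yang and Shi proved online rates in expectation that stop improving at $r=1/2$. We construct a single-pass stochastic approximation scheme that needs no horizon and attains the distribution-free minimax risk, including its exact asymptotic constant, for the prediction, estimation, and misspecification errors and for all admissible $r$. A variant with shrunk gradients attains the minimax $(1-\delta)$-quantile of the error after $T$ samples, again with the exact constant, throughout the range $1\ll\log(1/\delta)\ll T$. The matching lower bounds use Gaussian noise, so heavy tails cost nothing to first order. Under a capacity condition of order $s$, which allows non-compact integral operators, the expected prediction error improves to $T^{-2r/(2r+s)}$ with the exact constant whenever $2r+s>1$.
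\end{abstract}

\section{Introduction}

Let $\X$ be a Polish space, $\Y$ a real separable Hilbert space, and $(x_t,y_t)_{t\ge1}$ independent samples from a distribution $\rho$ on $\X\times\Y$ with $\be\|y\|_\Y^2<\infty$. We wish to recover the regression operator $\hd(x)=\be[y\mid x]$. The hypothesis space is the reproducing kernel Hilbert space (RKHS) $\H_K$ of an operator-valued Mercer kernel $K$ with
\begin{equation}\label{kernel}
\sup_{x\in\X}\|K(x,x)\|\le\kappa^2 .
\end{equation}
Its integral operator $L$ on $L^2(\X,\rho_\X;\Y)$ need not be compact. Errors are measured in the norms $\|f\|_\beta=\|L^{-\beta/2}f\|_{L^2}$. The cases $\beta=0$, $\beta=1$, and $0<\beta<1$ give the prediction, estimation, and misspecification errors.

Yang and Shi \cite{YS} analyzed the recursion
\begin{equation}\label{sgd}
h_1=0,\qquad h_{t+1}=h_t-\eta_tK(\cdot,x_t)\big(h_t(x_t)-y_t\big)
\end{equation}
under two conditions: $\hd=L^rg^\dagger$ with $\|g^\dagger\|_{L^2}\le R$, and $\be\|y-\hd(x)\|_\Y^2\le\sigma^2$. If the number $T$ of samples is known, they obtain $\be\|h_{T+1}-\hd\|_\beta^2=O(T^{-(2r-\beta)/(2r+1)})$. In the online setting, where $T$ is unknown, their best bound for $r\ge1/2$ and $\beta<1$ is $O(T^{-(1-\beta)/2}\log T)$, and they give no bound for $\beta=1$ \cite[Theorems 2.4 and 2.5]{YS}. All their bounds are in expectation. They suggest assuming bounded outputs to obtain bounds in probability.

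Under the same two conditions, we determine the best possible guarantees to first order, and we attain them online. Put $b=(2r-\beta)/(2r+1)$ and $a=1-b$. One tuning of our scheme satisfies
\begin{equation}\label{intro1}
\be\|h_{T+1}-\hd\|_\beta^2\le(1+o(1))\,a^ab^b\,R^{2a}\Big(\frac{\kappa^2\sigma^2}{T}\Big)^{b}.
\end{equation}
Another satisfies, with probability at least $1-\delta$,
\begin{equation}\label{intro2}
\|h_{T+1}-\hd\|_\beta^2\le(1+o(1))\,R^{2a}\Big(\frac{2\kappa^2\sigma^2\log(4/\delta)}{T}\Big)^{b}.
\end{equation}
No estimator, online or not, improves the constant in \eqref{intro1}, or the constant in \eqref{intro2} as $\delta\to0$. The scheme has the same order of cost as \eqref{sgd} but is a different recursion. Some change is unavoidable; see Subsection \ref{scope}.

Earlier analyses of online kernel methods concern the order of the error. For scalar outputs, Tarr\`es and Yao \cite{TY} obtain capacity-independent optimal rates in probability, for bounded outputs and a bounded range of $r$. The horizon-free averaged iterates of Dieuleveut and Bach \cite{DB} attain $T^{-2r/(2r+s)}$ when $1<2r+s<2$, where $s$ is the capacity exponent. For vector-valued outputs, Griebel and Oswald \cite{GO} treat the estimation error with $1/2<r\le1$, and \cite{YSreg} treats kernels $kI$, again with saturation. With a known horizon, saturation is avoided by small constant steps \cite{YP}, by tail averaging \cite{MNR}, and by the power-decay schedules of Li et al.\ \cite{Li}, who assume hypercontractive features. Restarting such a method at dyadic times removes the horizon and preserves the rate. However, each estimate then ignores a fixed fraction of the data, which rules out \eqref{intro1}. For batch ridge regression, vector-valued rates are proved in \cite{LMMG}, and heavy-tailed noise is treated in \cite{MMMG} with a term polynomial in $1/\delta$.

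Exact constants for the risk go back to Pinsker \cite{Pinsker}; see \cite{Lu} for kernel regression on spheres. Exact large-deviation risks in Gaussian regression were studied by Korostelev \cite{Kor}. These results concern a specified design. Here the design is arbitrary and unknown, and the noise may depend on the input and have only two moments. To our knowledge, neither \eqref{intro1} nor \eqref{intro2} has appeared in this setting.

Several ingredients are borrowed. The inner iteration has the form of SVRG \cite{JZ}, whose streaming version \cite{FGKS} matches the empirical risk minimizer in parametric problems. Our tangency condition on the filter comes from optimal recovery with deterministic noise \cite{MM,Tau}. Our deviation inequality combines the influence function of Catoni \cite{Cat}, radial shrinkage as in \cite{CG,WCMR}, and the hyperbolic cosine potential of Pinelis \cite{Pin}.

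Our contributions are the following.
\begin{itemize}
\item We prove \eqref{intro1} for all $0\le\beta\le1$ and $r>\beta/2$, together with a capacity-dependent version (Theorem \ref{thm:mean}).
\item We prove \eqref{intro2} with no further assumption on the noise or the target. The remainder depends only on $\log(4/\delta)/T$ (Theorem \ref{thm:dev}).
\item We prove matching lower bounds for all estimators (Theorem \ref{thm:lower}).
\end{itemize}

Section \ref{sec2} describes the scheme and states the results, and Section \ref{sec3} discusses them. The theorems are proved in Section \ref{sec4}, with auxiliary proofs in the Appendix.

\section{Main Theoretical Results}\label{sec2}

\subsection{Notation and Mathematical Preliminaries}

Write $\|\cdot\|_0$ for the norm of $L^2=L^2(\X,\rho_\X;\Y)$ and $\|\cdot\|_K$ for that of $\H_K$. Let $\iota:\H_K\to L^2$ be the canonical map, so that $L=\iota\iota^*$, and put $C=\iota^*\iota$. Almost surely all inputs lie in $\operatorname{supp}\rho_\X$. When analyzing a given $\rho$, we may therefore restrict $K$ to this set. Then $\iota$ and $C$ are injective, and we usually omit $\iota$.

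The operator $A_xf=K(\cdot,x)f(x)$ on $\H_K$ satisfies $0\preceq A_x\preceq\kappa^2I$ and $\be[A_xf]=Cf$. Moreover, $\|K(\cdot,x)y\|_K\le\kappa\|y\|_\Y$, and $\be[K(\cdot,x)f(x)]=\iota^*f$ for $f\in L^2$.

For $0<\beta\le1$, set $\|f\|_\beta=\|L^{-\beta/2}f\|_0$ on the range of $L^{\beta/2}$, and $\|f\|_\beta=\infty$ elsewhere. This is the norm of the space $[\H_K]^\beta$ of \cite{YS}. For $\beta<1$ it is equivalent to the real interpolation norm used there \cite[Theorem 2.3]{YS}. For $f\in\H_K$, the spectral theorem and H\"older's inequality give
\begin{equation}\label{interp}
\|f\|_\beta=\|C^{(1-\beta)/2}f\|_K\le\|f\|_0^{1-\beta}\|f\|_K^\beta .
\end{equation}
We denote by $\F_t$ the $\sigma$-field generated by the first $t$ samples.

The first two assumptions are those of \cite[Theorem 2.4]{YS}. The third is an optional capacity condition. The constants $\sigma,R,V$ are positive.

\begin{assumption}\label{a1}
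$\be\|y-\hd(x)\|_\Y^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a2}
$\hd=L^rg^\dagger$ with $r>0$ and $\|g^\dagger\|_0\le R$.
\end{assumption}
\begin{assumption}\label{a3}
For some $0<s\le1$, the vector $\xi=K(\cdot,x)(y-\hd(x))$ satisfies $\be\|C^{(s-1)/2}\xi\|_K^2\le V$.
\end{assumption}

Assumption \ref{a1} implies Assumption \ref{a3} with $s=1$ and $V=\kappa^2\sigma^2$. Examples with $s<1$ are given in Subsection \ref{compare}. Throughout, we suppose that
\[
0\le\beta\le1,\qquad r>\beta/2,\qquad 2r+s>1 .
\]
The last condition is automatic when $s=1$. Define
\[
p=r-\frac\beta2,\quad q=\frac{s+\beta}2,\quad a=\frac{s+\beta}{2r+s},\quad b=\frac{2r-\beta}{2r+s},\quad \eps=\frac{\min\{s,2r+s-1\}}{6(2r+s)} .
\]
Note that $0<q\le1$, $a+b=1$, and $ap=bq$.

\subsection{The Online Scheme}

The scheme averages all past gradients with equal weights. It then uses the next few samples to apply a spectral filter to that average. The filter comes from the following lemma, proved in Appendix \ref{appA}.

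\begin{lemma}\label{lem:filter}
There is a real polynomial $Q(z)=\sum_{j=0}^{J-1}\omega_jz^j$ with $Q(0)=0$ and $Q(1)=1$ such that $\varphi(x)=Q(e^{-x})(1-e^{-x})/x$ satisfies
\[
|\varphi(x)|\le ax^{-p}\quad\text{and}\quad|1-\varphi(x)|\le bx^q\qquad\text{for all }x>0 .
\]
\end{lemma}

Fix one such $Q$ for each pair $(p,q)$. For $\alpha>0$, define the shrinkage map on $\H_K$ by
\[
\Psi_\alpha(X)=\frac{\psi(\alpha\|X\|_K)}{\alpha\|X\|_K}\,X,\qquad\psi(t)=\log\Big(1+t+\frac{t^2}2\Big),
\]
with $\Psi_\alpha(0)=0$. Let $\Psi_0$ be the identity.

The scheme has four parameters: $\Lambda\ge1$, $\tau_*>0$, $\alpha_*\ge0$, and $\nu_*\ge3$. For $n\ge1$, put
\[
\nu_n=\frac n\Lambda,\qquad\tau_n=\tau_*\nu_n^{1/(2r+s)},\qquad\ell_n=\lceil n\nu_n^{-\eps}\rceil,\qquad\gamma_n=\frac{\tau_n}{\ell_n},\qquad\alpha_n=\frac{\alpha_*}{\sqrt{\nu_n}} .
\]
Let $n_1=\lceil\Lambda\nu_*\rceil$ and $n_{k+1}=n_k+J\ell_{n_k}$. Epoch $k$ consists of the times $n_k<t\le n_{k+1}$. As in \eqref{sgd}, $h_t$ is the estimate held before sample $t$ arrives. We set $h_t=0$ for $t\le n_2$.

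\begin{enumerate}
\item At every time $t$, record $X_t=K(\cdot,x_t)(y_t-h_t(x_t))$.
\item At the start of epoch $k$, with $n=n_k$, form
\[
u=\frac1n\sum_{t=1}^nh_t,\qquad v=\frac1n\sum_{t=1}^n\Psi_{\alpha_n}(X_t).
\]
\item During the epoch, starting from $f_0=0$, compute
\begin{equation}\label{inner}
f_i=f_{i-1}-\gamma_n\big(A_{x_{n+i}}(f_{i-1}-u)-v\big),\qquad1\le i\le N:=J\ell_n .
\end{equation}
\item Put $w_i=\omega_{\lfloor i/\ell_n\rfloor}/\ell_n$ and $\widehat h_k=\sum_{i=0}^{N-1}w_if_i$. Set $h_t=\widehat h_k$ for $n_{k+1}<t\le n_{k+2}$.
\end{enumerate}

All these functions are kernel expansions over past inputs. Step $t$ therefore takes $O(t)$ kernel evaluations and operations in $\Y$, as in \eqref{sgd}. If $\alpha_*=0$, running sums suffice, and only a bounded number of elements of $\H_K$ is stored. If $\alpha_*>0$, step 2 rescales the stored coefficients of $\sum_tX_t$. No residual is ever recomputed.

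\subsection{Prediction, Estimation, and Misspecification Errors}

We begin with the expected error. Define
\[
\M_T=(aR^2)^a\Big(\frac{bV}{T}\Big)^b .
\]

\begin{theorem}\label{thm:mean}
Let Assumptions \ref{a2} and \ref{a3} hold. Choose $\Lambda=1$, $\alpha_*=0$, and $\tau_*=(aR^2/(bV))^{1/(2r+s)}$. There are constants $\nu_*$ and $c$, depending only on $\kappa,r,s,\beta,R,V$, such that for every $T\ge1$,
\[
\be\|h_{T+1}-\hd\|_\beta^2\le(1+cT^{-\eps})\,\M_T .
\]
In particular, \eqref{intro1} holds under Assumptions \ref{a1} and \ref{a2}.
\end{theorem}

The next theorem bounds the deviations. Neither the outputs nor $\hd$ need be bounded.

\begin{theorem}\label{thm:dev}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $s=1$ and $0<\delta<1$. Choose
\[
\Lambda=\log\frac4\delta,\qquad\alpha_*=\frac{\sqrt2}{\kappa\sigma},\qquad\tau_*=\Big(\frac{R^2}{2\kappa^2\sigma^2}\Big)^{1/(2r+1)} .
\]
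There are constants $\nu_*$ and $c$, depending only on $\kappa,r,\beta,R,\sigma$, such that for each $T\ge1$, with probability at least $1-\delta$,
\[
\|h_{T+1}-\hd\|_\beta^2\le\Big(1+c\Big(\frac\Lambda T\Big)^{\eps}\Big)R^{2a}\Big(\frac{2\kappa^2\sigma^2\Lambda}{T}\Big)^b .
\]
\end{theorem}

A single scalar kernel shows that both bounds are sharp. Let $K_0$ be the kernel on $\{0,1,2,\dots\}$ with $K_0(i,j)=\kappa^2$ if $i=j\ge1$, and $K_0(i,j)=0$ otherwise. Let $\overline\Phi$ be the upper tail of the standard normal law.

\begin{theorem}\label{thm:lower}
Let $K=K_0$, and let $\widehat h$ be any estimator based on $T$ samples.
\begin{itemize}
\item[(1)] Let $\mathcal N>0$, with $\mathcal N\le\kappa^2$ if $s=1$, and put $V=\sigma^2\mathcal N$. Consider all $\rho$ that satisfy Assumption \ref{a2} and $\Tr(L^s)\le\mathcal N$, and whose noise is $N(0,\sigma^2)$ and independent of $x$. These satisfy Assumptions \ref{a1} and \ref{a3}, and
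\[
\sup_\rho\be\|\widehat h-\hd\|_\beta^2\ge(1-cT^{-\eps})\,\M_T ,
\]
where $c$ is independent of $T$ and $\widehat h$.
\item[(2)] Let $s=1$ and $0<z\le\kappa^{2r}R\sqrt T/\sigma$. Some $\rho$ with conditionally Gaussian noise satisfies Assumptions \ref{a1} and \ref{a2} and
\[
\bp\Big(\|\widehat h-\hd\|_\beta^2\ge R^{2a}\Big(\frac{\kappa^2\sigma^2z^2}{T}\Big)^b\Big)\ge\overline\Phi(z).
\]
\end{itemize}
\end{theorem}

For a kernel $K$, define the minimax risk and the minimax quantile by
\begin{align*}
\mathfrak R_T(K)&=\inf_{\widehat h}\sup_\rho\be\|\widehat h-\hd\|_\beta^2,\\
\mathfrak Q_{T,\delta}(K)&=\inf\Big\{t:\ \sup_\rho\bp\big(\|\widehat h-\hd\|_\beta^2>t\big)\le\delta\text{ for some }\widehat h\Big\},
\end{align*}
where $\rho$ ranges over the distributions satisfying Assumptions \ref{a1} and \ref{a2}.

\begin{corollary}\label{cor}
Let $s=1$, and take suprema over all Mercer kernels satisfying \eqref{kernel}. Then
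\begin{align*}
\sup_K\mathfrak R_T(K)&\sim a^ab^bR^{2a}\Big(\frac{\kappa^2\sigma^2}T\Big)^b&&\text{as }T\to\infty,\\
\sup_K\mathfrak Q_{T,\delta}(K)&\sim R^{2a}\Big(\frac{2\kappa^2\sigma^2\log(1/\delta)}T\Big)^b&&\text{as }\delta\to0\text{ and }\frac{\log(1/\delta)}T\to0 .
\end{align*}
For general $s$, with Assumption \ref{a3} in place of Assumption \ref{a1}, we have $\sup_K\mathfrak R_T(K)\sim\M_T$.
\end{corollary}

For example, for prediction over the ball of radius $R$ in $\H_K$ (that is, $r=1/2$ and $\beta=0$), the two quantities are $\kappa\sigma R/(2\sqrt T)$ and $\kappa\sigma R\sqrt{2\log(1/\delta)/T}$.

\section{Discussion}\label{sec3}

\subsection{Capacity Conditions and Comparison of Rates}\label{compare}

Suppose that $\be[\|y-\hd(x)\|_\Y^2\mid x]\le\sigma^2$ almost surely. Then Assumption \ref{a3} covers both families of kernels considered in \cite{YS}.
\begin{itemize}
\item Let $\Tr(L^s)<\infty$, as in \cite[Theorem 2.6]{YS}. Since $\be\langle\xi,f\rangle_K^2\le\sigma^2\langle Cf,f\rangle_K$, summing over an eigenbasis of $C$ shows that $V=\sigma^2\Tr(L^s)$ is admissible.
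\item Let $K=kW$, with a scalar kernel $k$ and a bounded positive operator $W$. The map $K(\cdot,x)y\mapsto k(\cdot,x)\otimes W^{1/2}y$ is isometric and turns $C$ into $C_k\otimes W$, where $C_k$ is the covariance operator of $k$. Hence $V=\sigma^2\|W\|^s\Tr(C_k^s)$ is admissible whenever it is finite, even if $L$ is not compact.
\end{itemize}

The table compares the best online rates in \cite{YS} with Theorem \ref{thm:mean}, for $r>1/2$. In the last row, $s<1$ and $m=\min\{2r,2-s\}$.

\begin{center}
\begin{tabular}{llll}
\toprule
Conditions&Error&\cite{YS}, online&Theorem \ref{thm:mean}\\
\midrule
Assumptions \ref{a1}, \ref{a2}&prediction&$T^{-1/2}\log T$&$T^{-2r/(2r+1)}$\\
Assumptions \ref{a1}, \ref{a2}&misspecification&$T^{-(1-\beta)/2}\log T$&$T^{-(2r-\beta)/(2r+1)}$\\
Assumptions \ref{a1}, \ref{a2}&estimation&none&$T^{-(2r-1)/(2r+1)}$\\
Those of \cite[Theorem 2.6]{YS}&prediction&$T^{-m/(m+1)}$&$T^{-2r/(2r+s)}$\\
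\bottomrule
\end{tabular}
\end{center}
The last entry also improves on the finite-horizon rate $T^{-2r/(2r+1)}$ of \cite[Theorem 2.6]{YS}.

\subsection{Scope of the Results}\label{scope}

\paragraph{Why the recursion is changed.}
Run \eqref{sgd} with $K_0$ and $\hd=0$. Let the input $1$ have probability $\lambda/\kappa^2$ and noise variance $\kappa^2\sigma^2/\lambda$, and let the input $0$ carry the remaining mass without noise. Expanding $h_{T+1}$ in the noise variables and using Jensen's inequality gives
\[
\be\|h_{T+1}\|_\beta^2\ge\kappa^2\sigma^2\lambda^{1-\beta}\sum_{t\le T}\eta_t^2\prod_{t<j\le T}(1-\eta_j\lambda)^2 .
\]
Take $\lambda=\min\{\kappa^2,(2\sum_{t\le T}\eta_t)^{-1}\}$ and use $(\sum_{t\le T}\eta_t)^2\le T\sum_{t\le T}\eta_t^2$. For any fixed nonzero sequence $\eta_t\ge0$, the worst-case risk is then at least of order $T^{-(1-\beta)/2}$. Thus no such sequence gives \eqref{intro1} when $r>1/2$. A related barrier appears in \cite{Li}.

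\paragraph{Gaussian and Mat\'ern kernels.}
The two displayed relations in Corollary \ref{cor} also hold for each fixed kernel $k(x-x')I$ on a Euclidean space, provided that $k$ is continuous, $k(0)=\kappa^2$, and $k$ vanishes at infinity. Indeed, for given $T$ the lower bounds use finitely many inputs, and the value $K_0(0,0)$ plays no role under Assumptions \ref{a1} and \ref{a2}. Place these inputs far apart, and let the outputs lie on one line in $\Y$. The Gram matrix tends to $\kappa^2I$, so the source and error norms change by factors tending to one.

\paragraph{Limitations.}
The scheme uses the parameters of the class, and in Theorem \ref{thm:dev} it also uses $\delta$. We have not optimized $\eps$, and we determine the quantile only for $s=1$. The case $2r+s=1$ is not treated. For $2r+s<1$ the rate $\M_T$ is unattainable. To see this, take $K_0$, no noise, and an input of probability $1/(2T)$. This input is unseen with probability at least $1/2$, which forces a risk of at least $\frac12R^2(\kappa^2/(2T))^{2r-\beta}$.

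\section{Proof of the Main Theorems}\label{sec4}

We first state the estimates for one epoch. Lemma \ref{lem:det} and Propositions \ref{prop:inner} and \ref{prop:catoni} are proved in Appendix \ref{appB}.

Fix an epoch $k$, write $n=n_k$, and drop the index from $\nu_n,\tau_n,\ell_n,\gamma_n,\alpha_n$. The letter $c$ and the symbols $\lesssim$ and $\asymp$ involve constants that depend only on the parameters listed in the theorems. They do not depend on $\nu_*$ until we declare $\nu_*$ fixed. Put $\vartheta=\min\{2r,1\}$. Since $1+2r-\vartheta=(1-6\eps)(2r+s)$, we have
\begin{equation}\label{scale}
\Lambda\gamma\le\tau\nu^{\eps-1},\qquad\Lambda\gamma\tau^{2r-\vartheta}\lesssim\nu^{-5\eps},\qquad\frac\tau n\le\gamma,\qquad\frac{n_{k+2}}{n}\le1+c\nu^{-\eps}.
\end{equation}
We take $\nu_*$ large enough that $\tau\ge1$, $\kappa^2\gamma\le1/4$, and $n_{k+2}\le2n$ in every epoch. Then also $\gamma\lesssim\nu^{-5\eps}$.

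For $0<\lambda\le\kappa^2$, let
\[
g_i(\lambda)=\frac{1-(1-\gamma\lambda)^i}{\lambda},\qquad g(\lambda)=\sum_{i<N}w_ig_i(\lambda),\qquad\chi(\lambda)=1-\lambda g(\lambda).
\]
These are polynomials in $\lambda$. Define also
\[
\mu_t=\be[X_t\mid\F_{t-1}]=\iota^*(\hd-h_t),\qquad\Delta=v-\frac1n\sum_{t\le n}\mu_t,\qquad D=\frac1n\sum_{t\le n}\|h_t-\hd\|_0^2 .
\]
By convexity, $\|u-\hd\|_0^2\le D$.

\begin{lemma}[Error decomposition]\label{lem:decomp}
Let $\bar f_i=g_i(C)(\iota^*\hd+\Delta)$, $e_i=f_i-\bar f_i$, and $e=\sum_{i<N}w_ie_i$. Then $e_0=0$,
\begin{equation}\label{erec}
e_i=(I-\gamma C)e_{i-1}+\gamma W_i,\qquad W_i=(C-A_{x_{n+i}})(f_{i-1}-u),
\end{equation}
and
\begin{equation}\label{decomp}
\widehat h_k-\hd=-\chi(L)\hd+g(C)\Delta+e,\qquad\be[e\mid\F_n]=0 .
\end{equation}
\end{lemma}

\begin{proof}
By definition, $v+Cu=\iota^*\hd+\Delta$. Hence \eqref{inner} reads
\[
f_i=(I-\gamma C)f_{i-1}+\gamma(\iota^*\hd+\Delta)+\gamma W_i .
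\]
The sequence $\bar f_i$ solves the same recursion without $W_i$, which gives \eqref{erec}. Now \eqref{decomp} follows from $\iota g(C)\iota^*=Lg(L)$ and $\be[W_i\mid\F_{n+i-1}]=0$.
\end{proof}

The size of $e$ is governed by two $\F_n$-measurable quantities:
\[
S=\gamma\sum_{i<N}\|\bar f_i-u\|_0^2,\qquad B=S+\max_{i<N}\|\bar f_i-u\|_K^2 .
\]

\begin{lemma}\label{lem:det}
Under Assumption \ref{a2}, for $0<\lambda\le\kappa^2$ and $0\le i\le N$,
\begin{gather}
\|\chi(L)\hd\|_\beta\le(1+c\gamma)aR\tau^{-p},\qquad\lambda^{1-q}|g(\lambda)|\le(1+c\gamma)b\tau^q,\label{sharp}\\
\|\chi(L)\hd\|_0\lesssim\tau^{-r},\qquad|g(\lambda)|+|g_i(\lambda)|\lesssim\min\{\tau,\lambda^{-1}\},\qquad\|g_i(C)\iota^*\hd\|_K^2\lesssim\tau^{1-\vartheta},\label{rough}\\
S\lesssim\tau^{1-\vartheta}+\gamma\sum_{i<N}\|g_i(C)\Delta\|_0^2+\tau D,\qquad B\lesssim\tau^{1-\vartheta}+\tau^2\|\Delta\|_K^2+\tau D+\|u\|_K^2 .\label{SB}
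\end{gather}
\end{lemma}

\begin{proposition}\label{prop:inner}
The following statements hold.
\begin{itemize}
\item[(1)] For $0\le\beta'\le1$, we have $\be[\|e\|_{\beta'}^2\mid\F_n]\lesssim\tau^{\beta'-1}\gamma S$.
\item[(2)] Let $0<z\le(16\kappa^2\gamma)^{-1}$. Given $\F_n$, with probability at least $1-2\exp(-z)$, we have $\|e\|_{\beta'}^2\lesssim\tau^{\beta'-1}\gamma zB$ for all $0\le\beta'\le1$.
\end{itemize}
\end{proposition}

The last proposition supplies the constant $2$ in Theorem \ref{thm:dev}.

\begin{proposition}\label{prop:catoni}
Let $(X_t)$ be any adapted, square-integrable sequence in $\H_K$, with conditional means $\mu_t$. For $\alpha,z>0$ and $n\ge1$, with probability at least $1-2\exp(-z)$,
\[
\Big\|\sum_{t\le n}\big(\Psi_\alpha(X_t)-\mu_t\big)\Big\|_K\le\frac z\alpha+\frac\alpha2\sum_{t\le n}\exp(\alpha\|\mu_t\|_K)\,\be\big[\|X_t\|_K^2\mid\F_{t-1}\big].
\]
\end{proposition}

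All random vectors in the scheme are square-integrable, by induction on $t$ and the inequality $\psi(t)\le t$.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Here $\nu=n$, and $\Delta=n^{-1}\sum_{t\le n}(X_t-\mu_t)$ is an average of martingale differences. Write $X_t=\xi_t+K(\cdot,x_t)(\hd-h_t)(x_t)$, where $\xi_t$ is centered given $\F_{t-1}$ and $x_t$. For every continuous function $m$ on $[0,\kappa^2]$, Assumption \ref{a3} then gives
\begin{equation}\label{var}
\be\|m(C)\Delta\|_K^2\le\frac1{n^2}\sum_{t\le n}\be\|m(C)X_t\|_K^2\le\frac Vn\sup_\lambda\lambda^{1-s}m(\lambda)^2+\frac{\kappa^2\,\be D}n\sup_\lambda m(\lambda)^2 .
\end{equation}
Take $m=\lambda^{1/2}g_i$ or $m=\lambda^{1/2}g$. By \eqref{rough}, \eqref{scale}, and $\tau^s/n\asymp\tau^{-2r}$,
\[
\be\|g_i(C)\Delta\|_0^2+\be\|g(C)\Delta\|_0^2\lesssim\tau^{-2r}+\gamma\,\be D .
\]
Thus $\be S\lesssim\tau(\tau^{-\vartheta}+\be D)$ by \eqref{SB}. Proposition \ref{prop:inner}(1) and \eqref{scale} yield
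\begin{equation}\label{emean}
\be\|e\|_{\beta'}^2\lesssim\gamma\tau^{\beta'}(\tau^{-\vartheta}+\be D)\lesssim n^{-5\eps}\tau^{\beta'}(\tau^{-2r}+\be D),\qquad0\le\beta'\le1 .
\end{equation}

We first bound $\be D$. Let $\theta=2r/(2r+s)<1$, so that $\tau^{-2r}\asymp n^{-\theta}$. By \eqref{decomp} and the preceding estimates, there is a constant $c_1$ with
\[
\be\|\widehat h_k-\hd\|_0^2\le c_1\big(n^{-\theta}+n^{-5\eps}\be D\big).
\]
Fix $\nu_*$ so large that $2c_1\nu_*^{-5\eps}\le(1-\theta)/2$, and put $F=\max\{4c_1,\,n_2^\theta\kappa^{4r}R^2\}$. We claim that $\be\|h_t-\hd\|_0^2\le Ft^{-\theta}$ for all $t$. This holds for $t\le n_2$, where $h_t=0$. If it holds for $t\le n=n_k$, then $\be D\le Fn^{-\theta}/(1-\theta)$. For $n_{k+1}<t\le n_{k+2}\le2n$, it follows that
\[
t^\theta\,\be\|h_t-\hd\|_0^2\le2c_1+F/2\le F .
\]
The claim follows by induction. Hence $\be D\lesssim\tau^{-2r}$ in every epoch.

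The three terms in \eqref{decomp} are orthogonal in mean square for the norm $\|\cdot\|_\beta$. Apply \eqref{var} with $m=\lambda^{(1-\beta)/2}g$. For this choice, $\lambda^{1-s}m^2=(\lambda^{1-q}g)^2$ and $m^2\lesssim\tau^{1+\beta}$. With \eqref{sharp} and \eqref{emean}, we obtain
\[
\be\|\widehat h_k-\hd\|_\beta^2\le(1+c\gamma)\Big(a^2R^2\tau^{-2p}+\frac{b^2V\tau^{2q}}n\Big)+cn^{-5\eps}\tau^{-2p}.
\]
The choice of $\tau_*$ gives
\begin{equation}\label{balance}
aR^2\tau_n^{-2p}=\frac{bV\tau_n^{2q}}n=\M_n .
\end{equation}
Since $a+b=1$, the risk of $\widehat h_k$ is at most $(1+cn^{-5\eps})\M_n$.

If $T\ge n_2$, then $h_{T+1}=\widehat h_k$ for the index $k$ with $n_{k+1}\le T<n_{k+2}$. By \eqref{scale}, $\M_{n_k}\le(1+cT^{-\eps})\M_T$, which proves the bound. For $T<n_2$, it holds after enlarging $c$, because $\|\hd\|_\beta\le\kappa^{2p}R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dev}]
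Put $\zeta=\kappa\sigma\sqrt{2/\nu}$. The tuning gives
\begin{equation}\label{tuning}
\frac{\Lambda}{\alpha n}=\frac{\alpha\kappa^2\sigma^2}2=\frac\zeta2,\qquad R\tau^{-p}=\tau^q\zeta=R^a\zeta^b,\qquad\frac\tau\nu\asymp\tau^{-2r}\le\tau^{-\vartheta}\asymp\nu^{-6\eps}.
\end{equation}
We have $\|\mu_t\|_K\le\kappa\|h_t-\hd\|_0$ and $\be[\|X_t\|_K^2\mid\F_{t-1}]\le\kappa^2(\sigma^2+\|h_t-\hd\|_0^2)$. By Proposition \ref{prop:catoni}, with probability at least $1-2\exp(-z)$,
\begin{equation}\label{Delta}
\|\Delta\|_K\le\frac\zeta2\Big[\frac z\Lambda+\exp\Big(\alpha\kappa\max_{t\le n}\|h_t-\hd\|_0\Big)\Big(1+\frac D{\sigma^2}\Big)\Big].
\end{equation}
We use this inequality at a generous level in all epochs, and at the exact level in one epoch.

\emph{Step 1: an event for all epochs.} Let $z_k=\log(8n^2/\delta)$. Since $n=\Lambda\nu$, we have $z_k\lesssim\Lambda\log\nu$. By \eqref{scale} and \eqref{tuning},
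\begin{equation}\label{gz}
\gamma z_k\lesssim\tau^{-2r}\nu^\eps\log\nu\lesssim\nu^{-5\eps}\log\nu .
\end{equation}
For large $\nu_*$, Proposition \ref{prop:inner}(2) therefore applies with $z=z_k$. Let $\Omega$ be the event that its conclusion and \eqref{Delta} both hold with $z=z_k$ in every epoch. Then
\[
\bp(\Omega^c)\le\sum_k4\exp(-z_k)\le\frac\delta2\sum_{n\ge2}n^{-2}\le\frac\delta2 .
\]

\emph{Step 2: a rough bound on $\Omega$.} Let $E_t=\|h_t-\hd\|_0^2+\|h_t\|_K^2/\tau_t$ and $\overline E=n^{-1}\sum_{t\le n}E_t$. Since $\tau_t$ increases with $t$, convexity gives $D+\|u\|_K^2/\tau\le\overline E$. For $t\le n_2$, we have $E_t\le E_*:=\kappa^{4r}R^2$.

Suppose that $E_t\le E_*$ for all $t\le n=n_k$. Then \eqref{Delta} gives $\|\Delta\|_K\lesssim\nu^{-1/2}\log\nu$. By \eqref{tuning} and \eqref{SB},
\begin{equation}\label{Bbound}
\tau\|\Delta\|_K^2\lesssim\nu^{-6\eps}\log^2\nu,\qquad B/\tau\lesssim\nu^{-6\eps}\log^2\nu+\overline E\lesssim1 .
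\end{equation}
Combining Lemma \ref{lem:decomp}, \eqref{rough}, and Proposition \ref{prop:inner}(2) with $\beta'=0$ and $\beta'=1$, we get
\[
\|\widehat h_k-\hd\|_0^2+\frac{\|\widehat h_k\|_K^2}\tau\lesssim\tau^{-\vartheta}+\tau\|\Delta\|_K^2+\frac{\gamma z_kB}\tau\lesssim\nu^{-5\eps}\log\nu .
\]
Fix $\nu_*$ so large that this bound, with its constant, is at most $\min\{E_*,\nu^{-4\eps}\}$ for $\nu\ge\nu_*$. Then $E_t\le\min\{E_*,\nu^{-4\eps}\}$ for $n_{k+1}<t\le n_{k+2}$. By induction, on $\Omega$ we have $E_t\le E_*$ and $E_t\lesssim(t/\Lambda)^{-4\eps}$ for all $t\ge1$. For $t\le n_2$, the second bound uses $n_2/\Lambda\lesssim1$.

Since $4\eps<1$, averaging gives $D\le\overline E\lesssim\nu^{-4\eps}$ in every epoch. Now \eqref{Bbound} improves to $B\lesssim\tau\nu^{-4\eps}$. Proposition \ref{prop:inner}(2) and the first inequality in \eqref{gz} show that, on $\Omega$,
\begin{equation}\label{edev}
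\|e\|_\beta^2\lesssim\tau^{\beta-2r}\nu^{-3\eps}\log\nu\lesssim\tau^{-2p}\nu^{-2\eps}.
\end{equation}

\emph{Step 3: the sharp bound.} Let $T\ge n_2$, and let $k$ be the deterministic index with $n_{k+1}\le T<n_{k+2}$. In this epoch, \eqref{Delta} holds with $z=\Lambda$ outside an event of probability at most $\delta/2$. Together with $\Omega$, this gives $\|\Delta\|_K\le(1+c\nu^{-\eps})\zeta$ and \eqref{edev} with probability at least $1-\delta$. As $s=1$, we have $(1-\beta)/2=1-q$. Hence \eqref{interp}, \eqref{decomp}, \eqref{sharp}, and \eqref{tuning} yield
\[
\|h_{T+1}-\hd\|_\beta\le(1+c\gamma)\big(aR\tau^{-p}+b\tau^q\|\Delta\|_K\big)+\|e\|_\beta\le(1+c\nu^{-\eps})R^a\zeta^b .
\]
Squaring and using $1\le T/n\le1+c\nu^{-\eps}$ proves the bound. If $T<n_2$, then $T/\Lambda\lesssim1$ and $h_{T+1}=0$, so it holds after enlarging $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
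Give mass $\pi$ to each of the inputs $1,\dots,d$, and the remaining mass to $0$. The only nonzero eigenvalue of $L$ is then $\lambda=\kappa^2\pi$, with multiplicity $d$. For $\theta\in\mathbb R^d$, let $h_\theta(i)=\theta_i$ for $1\le i\le d$, and $h_\theta=0$ elsewhere. Then $h_\theta$ satisfies Assumption \ref{a2} if $|\theta|\le A:=R\lambda^r/\sqrt\pi$. With $\widehat\theta_i=\widehat h(i)$, we have
\begin{equation}\label{loss}
\|\widehat h-h_\theta\|_\beta^2\ge\pi\lambda^{-\beta}|\widehat\theta-\theta|^2 .
\end{equation}

(1) Assumption \ref{a3} was verified in Subsection \ref{compare}. We may suppose that $T$ is large. Take $\tau=\tau_T$ as in Theorem \ref{thm:mean}, $\lambda=1/\tau$, and $d=\lfloor\mathcal N\tau^s\rfloor$. Then $d\pi\le1$ and $\Tr(L^s)\le\mathcal N$. Let $y=h_\theta(x)+N(0,\sigma^2)$. The Fisher information matrix of the sample has trace $I_1=Td\pi/\sigma^2$.

For a compactly supported $C^1$ prior density $\varpi$, the van Trees inequality \cite{GL} states that
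\[
\be|\widehat\theta-\theta|^2\ge\frac{d^2}{I_1+I_0},\qquad I_0=\be|\nabla\log\varpi(\theta)|^2 .
\]
Choose $\varpi(\theta)\propto(1-|\theta|^2/A^2)_+^m$ with $m=1+\sqrt d$. Then $U=|\theta|^2/A^2$ has the law $\mathrm{Beta}(d/2,m+1)$, and
\[
I_0=\frac{4m^2}{A^2}\,\be\frac U{(1-U)^2}=\frac{d(d+2m)m}{(m-1)A^2}=\frac{d^2}{A^2}\big(1+O(d^{-1/2})\big).
\]
By \eqref{loss} and \eqref{balance}, the Bayes risk is at least
\[
\big(1-O(d^{-1/2})\big)\Big(\frac{T}{V\tau^{2q}}+\frac{\tau^{2p}}{R^2}\Big)^{-1}=\big(1-O(d^{-1/2})\big)\Big(\frac b{\M_T}+\frac a{\M_T}\Big)^{-1}.
\]
This proves (1), since $a+b=1$ and $d^{-1/2}\lesssim T^{-\eps}$.

(2) Take $d=1$ and $\lambda=(\kappa\sigma z/(R\sqrt T))^{2/(2r+1)}\le\kappa^2$. Let $y=0$ at the input $0$. At the input $1$, let $y\sim N(\theta,\sigma^2/\pi)$ with $\theta=\pm A$. Both distributions satisfy Assumptions \ref{a1} and \ref{a2}.

Given that the input $1$ occurs $m$ times, every test of the sign of $\theta$ has average error probability at least $\overline\Phi(\sqrt m\,R\lambda^r/\sigma)$. This is convex in $m$, and $\be m=T\lambda/\kappa^2$. By Jensen's inequality, the sign of $\widehat\theta$ is wrong with probability at least $\overline\Phi(z)$ under one of the two distributions. In that event, \eqref{loss} shows that the loss is at least $R^2\lambda^{2p}=R^{2a}(\kappa^2\sigma^2z^2/T)^b$.
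\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The constants in Theorems \ref{thm:mean} and \ref{thm:dev} are uniform in $K$ and $\rho$, which gives the upper bounds. For the risk, apply Theorem \ref{thm:lower}(1) with $\mathcal N=\kappa^2$ and $\sigma^2=V/\kappa^2$. For the quantile, apply Theorem \ref{thm:lower}(2) with $\overline\Phi(z)=2\delta$, so that $z^2\sim2\log(1/\delta)$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:filter}}\label{appA}

\begin{proof}
The two inequalities say that $\varphi_-\le\varphi\le\varphi_+$, where
\[
\varphi_-(x)=\max\{1-bx^q,-ax^{-p}\},\qquad\varphi_+(x)=\min\{ax^{-p},1+bx^q\}.
\]
We have $\varphi_+-\varphi_-=\min\{ax^{-p}+bx^q-1,\,2ax^{-p},\,2bx^q\}$. As a function of $\log x$, the first entry has positive second derivative. It vanishes together with its first derivative at $x=1$, because $a+b=1$ and $ap=bq$. Let $P(z)=z(1-z)(z-e^{-1})^2$. Since $q\le1$, comparison near $x=0$, $1$, and $\infty$ gives a constant $c_0>0$ such that
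\[
\varphi_+(x)-\varphi_-(x)\ge2c_0P(e^{-x})\qquad\text{for all }x>0 .
\]

The midpoint $\varphi_0=(\varphi_-+\varphi_+)/2$ is continuous. It equals $1$ for small $x$, vanishes for large $x$, and is smooth near $x=1$. Hence the formula $Q_0(e^{-x})=\varphi_0(x)x/(1-e^{-x})$ defines a continuous function $Q_0$ on $[0,1]$. It is smooth near $0$, $e^{-1}$, and $1$, with $Q_0(0)=0$ and $Q_0(1)=1$.

Let $Q_1$ be the polynomial of degree at most three that agrees with $Q_0$ at these three points and has the same derivative at $e^{-1}$. Then $(Q_0-Q_1)/P$ extends continuously to $[0,1]$. By the Weierstrass theorem, it is uniformly within $c_0$ of a polynomial $Q_2$. Put $Q=Q_1+PQ_2$. Then $Q(0)=0$, $Q(1)=1$, and $|Q-Q_0|\le c_0P$. Since $(1-e^{-x})/x\le1$, we conclude that $|\varphi-\varphi_0|\le(\varphi_+-\varphi_-)/2$.
\end{proof}

\section{Proofs in Section \ref{sec4}}\label{appB}

\begin{proof}[Proof of Lemma \ref{lem:det}]
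Put $x=-\ell\log(1-\gamma\lambda)$. Since $\gamma\lambda\le1/4$, we have $1\le x/(\tau\lambda)\le1+\gamma\lambda$. Using $\sum_iw_i=Q(1)=1$ and summing geometric series, we obtain
\[
\chi(\lambda)=\sum_{i<N}w_i(1-\gamma\lambda)^i=Q(e^{-x})\frac{1-e^{-x}}{\tau\lambda}=\varphi(x)\frac x{\tau\lambda}.
\]
Lemma \ref{lem:filter} gives $|\chi(\lambda)|\le(1+\kappa^2\gamma)a(\tau\lambda)^{-p}$. As $\varphi$ is bounded, $q\le1$, and $\tau\ge1$, it also gives
\[
\lambda|g(\lambda)|=|1-\chi(\lambda)|\le bx^q+\gamma\lambda|\varphi(x)|\le(1+c\gamma)b(\tau\lambda)^q .
\]
Since $\|\chi(L)\hd\|_\beta\le R\sup_\lambda\lambda^p|\chi(\lambda)|$, this proves \eqref{sharp}.

The condition $Q(0)=0$ implies $|\chi(\lambda)|\lesssim e^{-\tau\lambda}$, which gives the first bound in \eqref{rough}. The second follows from $0\le g_i(\lambda)\le\min\{\gamma i,\lambda^{-1}\}$, $\gamma N=J\tau$, and $\sum_i|w_i|=\sum_j|\omega_j|$. For the third,
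\[
\|g_i(C)\iota^*\hd\|_K^2\le R^2\sup_\lambda\lambda^{1+2r}g_i(\lambda)^2\lesssim\sup_\lambda\lambda^{1+\vartheta}\min\{\tau,\lambda^{-1}\}^2\le\tau^{1-\vartheta}.
\]

Finally, $\bar f_i-u=-(I-\gamma L)^i\hd+g_i(C)\Delta+(\hd-u)$ in $L^2$, and
\[
\gamma\sum_{i<N}\|(I-\gamma L)^i\hd\|_0^2\le R^2\sup_\lambda\lambda^{2r}g_N(\lambda)\lesssim\tau^{1-\vartheta}.
\]
This bounds $S$. The bound on $B$ follows from \eqref{rough}, which implies $\|g_i(C)\Delta\|_0^2\lesssim\tau\|\Delta\|_K^2$ and $\|g_i(C)\Delta\|_K\lesssim\tau\|\Delta\|_K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inner}]
We condition on $\F_n$ throughout and encode the whole trajectory $(e_i)$ in one martingale. For $j\ge0$, define $\Gamma_j:\H_K\to\ell^2(\mathbb N_0;L^2)$ by
\[
(\Gamma_jf)_m=\sqrt\gamma\,\iota(I-\gamma C)^{m-j}f\quad(m\ge j),\qquad(\Gamma_jf)_m=0\quad(m<j).
\]
Since $C$ is injective, geometric summation gives $\|\Gamma_jf\|^2=\langle(2I-\gamma C)^{-1}f,f\rangle_K$. This lies between $\|f\|_K^2/2$ and $\|f\|_K^2$.

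Consider the martingale $Z_i=\gamma\sum_{j=1}^i\Gamma_jW_j$. By \eqref{erec}, its $m$-th coordinate is $\sqrt\gamma\,\iota e_m$ for $m\le i$, and $(\Gamma_ie_i)_m$ for $m\ge i$. Hence
\begin{equation}\label{Z}
\gamma\sum_{m\le i}\|e_m\|_0^2\le\|Z_i\|^2,\qquad\|e_i\|_K^2\le2\|Z_i\|^2 .
\end{equation}
Let $Z^*=\max_{i\le N}\|Z_i\|$. Since $\sum_i|w_i|\lesssim1$ and $\sum_iw_i^2\lesssim1/\ell$, we get $\|e\|_K\lesssim Z^*$ and $\|e\|_0^2\lesssim(Z^*)^2/\tau$. By \eqref{interp},
\begin{equation}\label{eZ}
\|e\|_{\beta'}^2\lesssim\tau^{\beta'-1}(Z^*)^2,\qquad0\le\beta'\le1 .
\end{equation}

Next, $\|W_j\|_K\le\kappa^2\|f_{j-1}-u\|_K$ and $\be[\|W_j\|_K^2\mid\F_{n+j-1}]\le\kappa^2\|f_{j-1}-u\|_0^2$. Writing $f_j-u=(\bar f_j-u)+e_j$ and using \eqref{Z}, we obtain, for $1\le i\le N$,
\begin{align}
\|Z_i-Z_{i-1}\|&\le\kappa^2\gamma\big(\sqrt B+\sqrt2\,\|Z_{i-1}\|\big),\label{inc}\\
\sum_{j\le i}\be\big[\|Z_j-Z_{j-1}\|^2\mid\F_{n+j-1}\big]&\le2\kappa^2\gamma\big(S+\|Z_{i-1}\|^2\big).\label{qv}
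\end{align}

(1) By \eqref{inc}, $Z_N$ is bounded. By \eqref{qv}, $\be\|Z_N\|^2\le2\kappa^2\gamma(S+\be\|Z_N\|^2)$. Since $\kappa^2\gamma\le1/4$, we get $\be\|Z_N\|^2\le4\kappa^2\gamma S$. Doob's inequality and \eqref{eZ} prove (1).

(2) We use the Bernstein form of \cite[Theorem 3.4]{Pin}. Suppose that a martingale in a separable Hilbert space starts at zero, has increments bounded by $M_1$, and has total conditional variance at most $M_2$. Then its maximal norm is at most $\sqrt{2M_2z}+2M_1z/3$ with probability at least $1-2\exp(-z)$.

Stop $Z$ at the first index $i$ with $\|Z_i\|^2>B$. By \eqref{inc} and \eqref{qv}, the stopped martingale satisfies these conditions with $M_1=3\kappa^2\gamma\sqrt B$ and $M_2=4\kappa^2\gamma B$. With the stated probability, its maximal norm is at most
\[
\sqrt{8\kappa^2\gamma zB}+2\kappa^2\gamma z\sqrt B\le4\kappa\sqrt{\gamma zB}\le\sqrt B .
\]
On this event no stopping occurs, so $(Z^*)^2\le16\kappa^2\gamma zB$. Now \eqref{eZ} proves (2).
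\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:catoni}]
Replacing $X_t$ by $\alpha X_t$, we may take $\alpha=1$. We omit the subscript $K$. The function $G(f)=\cosh\|f\|$ is convex and differentiable, with $\nabla G(f)=(\sinh\|f\|/\|f\|)f$. We claim that
\begin{equation}\label{cosh}
G\big(f+\Psi_1(X)\big)\le G(f)\big(1+\tfrac12\|X\|^2\big)+\langle\nabla G(f),X\rangle\qquad\text{for all }f,X .
\end{equation}
Put $A=\|f\|$ and $t=\|X\|$, and write $\langle f,X\rangle=At\theta$ with $|\theta|\le1$. The left side is
\[
\cosh\sqrt{A^2+\psi(t)^2+2A\psi(t)\theta}.
\]
This is convex in $\theta$, because $y\mapsto\cosh\sqrt y$ has nonnegative Taylor coefficients. The right side is affine in $\theta$. It thus suffices to check $\theta=\pm1$. Since $(1+t+t^2/2)(1-t+t^2/2)\ge1$, we have $e^{\pm\psi(t)}\le1\pm t+t^2/2$. Therefore
\[
\cosh(A\pm\psi(t))\le(1+t^2/2)\cosh A\pm t\sinh A ,
\]
which proves \eqref{cosh}.

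Let $Y_t=\sum_{i\le t}(\Psi_1(X_i)-\mu_i)$ and $v_t=\be[\|X_t\|^2\mid\F_{t-1}]$. Apply \eqref{cosh} with $f=Y_{t-1}-\mu_t$ and $X=X_t$. Convexity gives $G(f)+\langle\nabla G(f),\mu_t\rangle\le G(Y_{t-1})$, and the triangle inequality gives $G(f)\le e^{\|\mu_t\|}G(Y_{t-1})$. Hence
\[
\be[G(Y_t)\mid\F_{t-1}]\le G(Y_{t-1})\big(1+\tfrac12e^{\|\mu_t\|}v_t\big).
\]
Thus $G(Y_t)\exp(-\frac12\sum_{i\le t}e^{\|\mu_i\|}v_i)$ is a nonnegative supermartingale starting at $1$. Markov's inequality and $G(Y_n)\ge e^{\|Y_n\|}/2$ complete the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308, 2018.
\bibitem{DB} A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44, 2016.
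\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{GO} M. Griebel and P. Oswald. Convergence analysis of online algorithms for vector-valued kernel regression. arXiv:2309.07779, 2023.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{Kor} A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. \emph{Ann. Statist.} 24, 1996.
\bibitem{Li} B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup--stable--decay. \emph{COLT}, 2026. arXiv:2602.06797.
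\bibitem{LMMG} Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{Lu} W. Lu, J. Ding, H. Zhang, and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
\bibitem{MM} A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{MMMG} M. Mollenhauer, N. M\"ucke, D. Meunier, and A. Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.
\bibitem{MNR} N. M\"ucke, G. Neu, and L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. \emph{NeurIPS}, 2019.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
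\bibitem{Pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.
\bibitem{TY} P. Tarr\`es and Y. Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{Tau} U. Tautenhahn. Optimality for ill-posed problems under general source conditions. \emph{Numer. Funct. Anal. Optim.} 19, 1998.
\bibitem{WCMR} J. Whitehouse, B. Chugg, D. Martinez-Taboada, and A. Ramdas. Mean estimation in Banach spaces under infinite variance and martingale dependence. arXiv preprint, 2024.
\bibitem{YS} J.-Q. Yang and L. Shi. A kernel-based stochastic approximation framework for nonlinear operator learning. arXiv:2509.11070, 2025.
\bibitem{YSreg} J.-Q. Yang and L. Shi. Learning operators by regularized stochastic gradient descent with operator-valued kernels. arXiv:2504.18184, 2025.
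\bibitem{YP} Y. Ying and M. Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.} 8, 2008.
\end{thebibliography}

\end{document}
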